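# Tight Lower Bounds for Distribution-Free Feature Learning in One Step

Claude

*Autonomous unpublished manuscript*

## Abstract

Barzilai (2026) showed that one noisy signSGD step lets a two-layer ReLU network of size $\exp(\widetilde O(m^{2/3}))$ learn a class $\mathcal H_m$ of DNF formulas under every input distribution, although fixed features need dimension $2^{\Omega(m)}$. We determine how far this result can be improved by changing the update rule.

First, the exponent $2/3$ is optimal. Suppose that each hidden weight is computed from its own input coordinate and the labels, by any rule and from any number of samples. Then size $\exp(m^{2/3-o(1)})$ is needed to improve noticeably on the logistic loss of the zero predictor. Second, the sign is necessary. If the rule is linear, the size must be $\exp(\Omega(m/\log^2m))$, which fixed features match up to logarithmic factors in the exponent. The two bounds apply to Barzilai's algorithm itself, with and without the sign. Finally, we show that every class that one plain gradient step learns in the presence of irrelevant variables has dimension complexity polynomial in the size of the network and the batch.

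## 1 Introduction

How much can a single update of the hidden layer achieve when an adversary chooses the input distribution? Feldman, Kamath and Srebro (2026) asked whether gradient-based training can outperform fixed features at all in this setting. They measured fixed features by the *dimension complexity* $\operatorname{dc}(\mathcal H)$, the least dimension of a feature map over which every $h\in\mathcal H$ is a halfspace.

Barzilai (2026) showed that one update is enough. The class $\mathcal H_m$ in that work consists of disjunctions of $m$ conjunctions on disjoint blocks of $m^2$ bits, and has $\operatorname{dc}(\mathcal H_m)=2^{\Omega(m)}$ (Razborov and Sherstov, 2010). The algorithm adds noise to the hidden biases, takes one signSGD step on the hidden layer, and then minimizes the logistic loss over the output layer. It reaches small loss with a network of size $\exp(\widetilde O(m^{2/3}))$. The exponent comes from balancing two terms in the analysis, and the sign enters through one identity. This leaves the following question:

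> *Can another update rule lower the exponent $2/3$, and would the algorithm work as well without the sign?*

Existing lower bounds do not answer it. Bounds for fixed features do not apply to neurons that have seen labeled data. Statistical query (SQ) bounds do not apply either, since a neuron may depend on a few individual samples. Moreover, the SQ lower bound for DNF of Blum et al. (1994) is only quasi-polynomial.

**Our contribution.** We answer both parts in the negative, for all rules that update each weight from its own coordinate. The *size* of a network is the maximum of its width and the absolute values of its parameters. The zero predictor has logistic loss $\log2$.

**Corollary 1.** *Fix $\varepsilon\in(0,1/4)$. Run Stage 1 of the algorithm of Barzilai (2026) with its published batch size, weight scale and noise level, and with any width. There are a target in $\mathcal H_m$ and a distribution for which the following holds with probability $1-o(1)$. Every network with the resulting hidden weights has logistic loss at least $\log2-o(1)$ or size at least*
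$$\exp\bigl(m^{2/3-o(1)}\bigr).$$
*If the sign step is replaced by a plain gradient step of any step size, the size bound becomes $\exp(\Omega(m/\log^2m))$.*

We also prove a general limit on a single plain gradient step, which holds for every hypothesis class.

Section 2 defines the learners and Section 3 states the theorems. Section 4 explains the method, and Sections 5 and 6 prove the two bounds for $\mathcal H_m$. The remaining proofs are in the appendix.

### 1.1 Related work

**Distribution-free separations.** The exponent $2/3$ originates in the agnostic conjunction learner of Diakonikolas, Kane and Ren (2025). Patel (2026) used such learners to separate SQ learning from dimension complexity. Chen, Liang and Wang (2026) obtained a separation for ordinary SGD, using a different class, growing depth and many steps. Our bounds concern two-layer networks and do not conflict with theirs.

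**Limits of gradient-based learning.** Daniely and Feldman (2019) showed that SQ algorithms that use the labels non-adaptively learn only classes of small margin complexity. Small batches can take gradient methods beyond SQ (Abbe et al., 2021), and our theorems allow such batches. Dandi et al. (2023) and Barzilai and Shamir (2026) give direct lower bounds for gradient methods on multi-index models. Irrelevant variables are known to raise the mistake bounds of additive algorithms and the sample complexity of rotation-invariant ones (Kivinen, Warmuth and Auer, 1997; Ng, 2004). Here they force superpolynomial network size, for any number of samples. Other comparisons of signSGD with SGD concern convergence rates and scaling laws (e.g., Tao, Yu and Zhang, 2026; Kim, Song and Yun, 2026).

**Techniques.** The signal part of our distribution combines the construction of Minsky and Papert (1969) with the pattern matrix method of Sherstov (2011), and Lemma 7 is a form of Sherstov's bound. We use characteristic functions in the manner of small-ball estimates (Halász, 1977), and we tensorize a two-point inequality as in Bonami (1970). To our knowledge, the reduction from learned to fixed features through duplicated irrelevant coordinates is new.

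## 2 Setting

**General notation.** We write $\mathbf e(t):=\exp(\sqrt{-1}\,t)$ and $x^A:=\prod_{a\in A}x_a$. For a random variable $Y$, $\|Y\|_{L_q}:=(\mathbb E|Y|^q)^{1/q}$. Logarithms are natural. Given a target $h$ and a distribution $\mathcal D$ on $\{0,1\}^d$, the symbol $\mathbb E_x$ averages over a fresh $x\sim\mathcal D$ with label $y=h(x)\in\{\pm1\}$. An unsubscripted $\mathbb E$ averages over all remaining randomness.

**The hypothesis class.** Let $d=m^3$ and split the coordinates into $m$ blocks of size $m^2$. A function in $\mathcal H_m$ is specified by one conjunction of literals on each block. It equals $+1$ exactly when some conjunction is satisfied.

**The network.** We consider
$$F(x)=a_0+\sum_{j=1}^Ja_j\operatorname{ReLU}(\langle v_j,x\rangle+b_j),\qquad \mathcal L(F):=\mathbb E_x\log\bigl(1+e^{-yF(x)}\bigr).$$
The network has *size at most $R$* if $J\le R$ and every parameter lies in $[-R,R]$. Barzilai's neurons read one block $x_i$ through the encoding $\bar x_i=(x_i,\mathbf 1-x_i)$. Their preactivations are affine in $x$, so that network has this form.

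**Training algorithms.** Let $(x^{(u)},y^{(u)})_{u\in[B]}$ be an i.i.d. batch with label vector $\mathbf y$. The *column* of coordinate $a$ is $X_a:=(x^{(u)}_a)_{u\in[B]}$.

**Definition 2.** *A weight vector $v$ is* coordinatewise *if*
$$v_a=v^0_a+\Phi_i(X_a,\mathbf y)\qquad\text{for every coordinate $a$ of block $i$}.$$
*It is* linear *if, in addition, each $\Phi_i(\cdot,\mathbf y)$ is affine. It is a* plain-step *vector if*
$$v=v^0+\sum_{u=1}^By^{(u)}\,g(x^{(u)},\xi^{(u)})\,x^{(u)},$$
*where the $\xi^{(u)}$ are i.i.d. noise variables. The vector $v^0$ and the real functions $\Phi_i$ and $g$ are arbitrary. They may be random, independently of the target, the distribution and the batch.*

A *learner* of one of these types has a fixed width, and all its hidden weight vectors have that type. Its biases and output weights may be chosen in any way, even with knowledge of $h$ and $\mathcal D$.

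The gradient with respect to a hidden weight $v_a$ has the form $\sum_uc_ux^{(u)}_a$. Suppose that the coefficients $c_u$ are determined by the labels, the initialization and the injected noise. Then signSGD, coordinatewise clipping and Adam give coordinatewise vectors, and SGD gives linear ones. In Barzilai's algorithm the $c_u$ also depend slightly on the inputs, which Appendix A handles.

Plain-step vectors allow any dependence of $g$ on the input. They describe one gradient step on a differentiable margin loss from a network whose initial output is zero, as under the symmetric initialization of Damian, Lee and Soltanolkotabi (2022).

## 3 Main Results

**Theorem 3.** *Let $m$ be sufficiently large and $R=\exp\bigl(m^{2/3}e^{-4\sqrt{\log m}}\bigr)$. For every coordinatewise learner of size at most $R$, with any batch size, there are $h\in\mathcal H_m$ and $\mathcal D$ with $\mathbb E\mathcal L(F)\ge\log2-1/R$.*

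**Theorem 4.** *For linear learners, the same holds with $R=\exp(cm/\log^2m)$, where $c>0$ is an absolute constant.*

Both exponents are tight. The neurons used in Barzilai's upper bound are coordinatewise, since their update is an OR over a subset of the batch. For Theorem 4, each conjunction is approximated by a Chebyshev polynomial of degree $\widetilde O(m)$ in its number of violated literals (Klivans and Servedio, 2004). Each monomial is a fixed ReLU neuron, so size $\exp(\widetilde O(m))$ suffices with no update at all.

Corollary 1 also identifies the exact separation that Barzilai's algorithm gives on $\mathcal H_m$ at small logistic loss. A product of $m$ affine forms vanishes exactly on the positive inputs, so $\log\operatorname{dc}(\mathcal H_m)=m^{1+o(1)}$. The least sufficient size $R$ therefore satisfies $\operatorname{dc}(\mathcal H_m)=R^{(\log R)^{1/2+o(1)}}$.

The last theorem applies to any class. The *margin complexity* $\operatorname{mc}(\mathcal H)$ is the least $\mu$ for which there are vectors $w_h,\varphi(x)$ of norm at most $1$ with $h(x)\langle w_h,\varphi(x)\rangle\ge1/\mu$ for all $h,x$.

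**Theorem 5.** *There is an absolute constant $C$ with the following property. Let $\mathcal H$ be a class on $\{0,1\}^{d_0}$, let $R\ge2$, and let $d_0+Cd_0\log^2R\le d\le R$. View $\mathcal H$ as a class on $\{0,1\}^d$ that ignores the last $d-d_0$ bits. Suppose that a plain-step learner with size and batch size at most $R$ has $\mathbb E\mathcal L(F)\le\log2-1/R$ for every target and distribution. Then $\operatorname{mc}(\mathcal H)=O(R^8)$ and $\operatorname{dc}(\mathcal H)\le R^{O(1)}$.*

Thus, for families of classes closed under adding irrelevant variables, a plain step with polynomial size and batch size learns only classes of polynomial dimension complexity.

Our bounds concern the logistic loss, which Barzilai's Stage 2 minimizes and which the upper bound controls. They cannot hold for classification error when the output weights are arbitrary. By the probabilistic polynomials of Tarui (1993), quasi-polynomially many fixed monomials suffice to represent an accurate classifier under each distribution.

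## 4 Proof Overview

A ReLU is a mixture of complex exponentials, so it suffices to bound
$$\operatorname{cor}(v):=\bigl|\mathbb E_x[y\,\mathbf e(\langle v,x\rangle)]\bigr|.$$
We aim for $\mathbb E\operatorname{cor}(v)\le2^{-\Omega(q)}$ with $q$ as large as possible.

Our inputs have two independent parts, and $\operatorname{cor}(v)$ factors over them. The *signal part* is hard for fixed features, even when they are multiplied by polynomials of degree $q$. The *irrelevant part* consists of groups of $1,2,4,\dots$ identical coordinates. A coordinatewise rule sees one column at a time, so it cannot tell how many copies the column has.

This leaves the rule two options. If its value varies noticeably from column to column, the groups of some size scramble the phase $\langle v,x\rangle$ and destroy the correlation. If its value is nearly constant, the learned part of $\mathbf e(\langle v,x\rangle)$ is close to a polynomial of degree $q$, and the neuron acts as a fixed feature.

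The signal part needs about $q^2$ active coordinates per block. For general rules these must also be sparse, of density about $1/q$. Otherwise one of $2^q$ neurons could be nearly constant on the irrelevant columns but not on the signal columns. Hence $q^3\approx m^2$. Linear rules cannot behave in this way, so no sparsity is needed and $q^2\approx m^2$.

## 5 Proof of Theorem 3

### 5.1 From ReLUs to exponentials

Let $\Gamma(v):=\max_{|b|\le R}|\mathbb E_x[y\operatorname{ReLU}(\langle v,x\rangle+b)]|$.

**Lemma 6.** *There is a real random variable $\theta$, whose law depends only on $d$ and $R$, such that $\Gamma(v)\le2dR\,\mathbb E_\theta\operatorname{cor}(\theta v)$ whenever $\|v\|_\infty\le R$.*

*Consequently, suppose that $(h,\mathcal D)$ is random and that $\mathbb E\operatorname{cor}(v)\le\gamma$ for every weight vector of one of the three types. Then every learner of that type and of size at most $R$ has $\mathbb E\mathcal L(F)\ge\log2-2dR^3\gamma$.*

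*Proof.* All preactivations lie in $[-Z,Z]$, where $Z=2dR$. On this interval ReLU agrees with the tent function $(Z-|t-Z|)_+$, which we extend from $[-Z,3Z]$ with period $4Z$. The centered tent is the autocorrelation of an interval's indicator, so its Fourier coefficients are nonnegative and sum to $Z$. Hence $\operatorname{ReLU}(t)=Z\,\mathbb E_\theta\,\mathbf e(\theta(t-Z))$ on $[-Z,Z]$, which gives the first claim.

Each type contains $0$ and is closed under scaling, so $\mathbb E|\mathbb E_x[yF(x)]|\le R\gamma+2dR^3\gamma$. By convexity, $\mathcal L(F)\ge\log2-\frac12\mathbb E_x[yF(x)]$. ∎

### 5.2 The hard distribution

Let $N,r\ge2$ and $k:=4r^2$, with $4r\le m$ and $2Nk\le m^2/2$. Let $L$ be the largest power of two with $L(1+\log_2L)\le m^2/2$, so that $L=\Omega(m^2/\log m)$. Put $\Lambda:=\{1,2,4,\dots,L\}$.

We use only the first $2r$ blocks. Coordinates not mentioned below are zero. The conjunction of each unused block is a single positive literal, so it is never satisfied.

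**The signal part $x_S$.** Each used block has $k$ *rows*. Row $\rho$ has $2N$ coordinates $(\rho,n,\beta)$, where $n\in[N]$ and $\beta\in\{0,1\}$. A *secret* $s$ consists of independent uniform bits $s_{\rho,n}$. Given $s$, an input is drawn as follows.

1. Draw $\tau\sim\operatorname{Bin}(2r,1/2)$. For $i\in[r]$, set $t_i=(\tau-2i+1)^2$ and $t_{r+i}=k-t_i$.
2. For each $i\in[r]$ independently, swap $t_i$ and $t_{r+i}$ with probability $1/2$.
3. In each block $i$, choose $t_i$ rows uniformly. Set $z_\rho=1$ on these rows and $z_\rho=0$ on the others.
4. In each row, draw $n_\rho\in[N]$ uniformly. The only coordinate of the row equal to $1$ is $(\rho,n_\rho,s_{\rho,n_\rho}\oplus z_\rho)$.

The conjunction of block $i$ requires all its coordinates $(\rho,n,s_{\rho,n}\oplus1)$ to vanish, so it holds exactly when $t_i=0$. Since $(\tau-2i+1)^2<k$, the label is $+1$ exactly when $\tau$ is odd.

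For a set $A$ of rows, let $\chi_A(z):=\prod_{\rho\in A}(-1)^{z_\rho}$. Given $\tau$ and the swaps, the mean of $\chi_A(z)$ is a polynomial in $\tau$ of degree at most $2|A|$. Every polynomial $P$ of degree below $2r$ satisfies $\sum_\tau(-1)^\tau\binom{2r}{\tau}P(\tau)=0$. Therefore
$$\mathbb E[y\chi_A(z)]=0\qquad\text{whenever }|A|<r.\tag{1}$$

**The irrelevant part.** For each $\lambda\in\Lambda$, each used block has $L/\lambda$ *groups* of $\lambda$ coordinates. All coordinates of a group $G$ carry the same $\operatorname{Ber}(p_G)$ bit, drawn independently of everything else. In this section $p_G=p:=1/(2N)$.

Section 6 uses a variant. It takes $N=2$, omits Step 2, and draws the $p_G$ once, independently and uniformly from $[1/4,3/4]$. In both versions (1) holds and $p_G(1-p_G)\ge1/(4N)$, so Lemmas 7 and 8 cover both.

**Lemma 7 (Fixed features fail).** *If $\varphi$ is a complex function of $x_S$ with $|\varphi|\le1$ that does not depend on $s$, then $\mathbb E_s|\mathbb E_x[y\varphi(x_S)]|^2\le N^{-r}$.*

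*Proof.* The signal part is determined by $n=(n_\rho)$ and the bits $\beta_\rho=s_{\rho,n_\rho}\oplus z_\rho$. Expand $\varphi=\sum_A\widehat\varphi_n(A)\chi_A(\beta)$, where $\sum_A|\widehat\varphi_n(A)|^2\le1$. Then
$$\mathbb E_x[y\varphi]=\sum_A\mathbb E[y\chi_A(z)]\;\mathbb E_n\Bigl[\widehat\varphi_n(A)\prod_{\rho\in A}(-1)^{s_{\rho,n_\rho}}\Bigr].$$
Distinct pairs $(A,n_A)$ give distinct characters of $s$, with coefficients $\mathbb E[y\chi_A(z)]\,N^{-|A|}\,\mathbb E[\widehat\varphi_n(A)\mid n_A]$. By Parseval, Jensen and (1), the second moment is at most $\sum_{|A|\ge r}N^{-|A|}\mathbb E_n|\widehat\varphi_n(A)|^2\le N^{-r}$. ∎

From now on, condition on $v^0$, the rules $\Phi_i$ and the labels $\mathbf y$. These are independent of $s$ and the $p_G$. We write $\Phi_i(X)$ for $\Phi_i(X,\mathbf y)$. There are at most $d^q$ sets of at most $q$ signal coordinates. Summing over these sets, Lemma 7 gives
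$$\Xi:=\sum_{|A|\le q}\bigl|\mathbb E_x[y\,\mathbf e(\langle v^0,x_S\rangle)\,x^A]\bigr|,\qquad\|\Xi\|_{L_2}\le d^qN^{-r/2}.\tag{2}$$

### 5.3 Irrelevant coordinates damp rules that vary

Independence gives $\operatorname{cor}(v)=C_SC_I$, where
$$C_S:=\bigl|\mathbb E_x[y\,\mathbf e(\langle v,x_S\rangle)]\bigr|,\qquad C_I:=\prod_G\bigl|1-p_G+p_G\,\mathbf e(\vartheta_G)\bigr|,\qquad\vartheta_G:=\sum_{a\in G}v_a.$$
Both factors are at most $1$. Let $X$ have the law of the column of a group, including the randomness of $p_G$. For $i\le2r$, define
$$\delta_{i,\lambda}:=1-\bigl|\mathbb E\,\mathbf e(\lambda\Phi_i(X))\bigr|,\qquad\Delta_i:=\sum_{\lambda\in\Lambda}\delta_{i,\lambda}/\lambda.$$

**Lemma 8 (Damping).** $\mathbb EC_I\le\exp\bigl(-\frac L{4N}\sum_i\Delta_i\bigr)$.

*Proof.* For $p'\in[0,1]$,
$$|1-p'+p'\mathbf e(\vartheta)|=\sqrt{1-2p'(1-p')(1-\cos\vartheta)}\le1-p'(1-p')(1-\cos\vartheta).\tag{3}$$
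For a group of size $\lambda$ in block $i$, $\vartheta_G$ is distributed as a constant plus $\lambda\Phi_i(X)$. Thus $\mathbb E[1-\cos\vartheta_G]\ge\delta_{i,\lambda}$, and the group's factor has mean at most $1-\delta_{i,\lambda}/(4N)$. The groups are independent, and there are $L/\lambda$ of them for each $(i,\lambda)$. ∎

So either $\mathbb E\operatorname{cor}(v)\le e^{-q}$, or
$$\sum_i\Delta_i\le4Nq/L.\tag{4}$$
The next lemma shows that (4) makes the rules nearly constant modulo $2\pi$.

**Lemma 9.** *There is $\phi_i\in\mathbb R$ such that $f_i(X):=|\mathbf e(\Phi_i(X)-\phi_i)-1|$ has mean at most $\omega_i:=2/L+7\Delta_i$.*

*Proof.* Let $X'$ be an independent copy of $X$, and let $Y\in[0,\pi]$ be the distance from $\Phi_i(X)-\Phi_i(X')$ to $2\pi\mathbb Z$. If $Y>\pi/(2L)$, some $\lambda\in\Lambda$ has $\lambda Y\in(\pi/2,\pi]$. Hence
$$Y\le\frac\pi{2L}+\pi\sum_{\lambda\in\Lambda}\frac{1-\cos\lambda Y}\lambda.$$
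Also $\mathbb E[1-\cos\lambda Y]=1-(1-\delta_{i,\lambda})^2\le2\delta_{i,\lambda}$, so $\mathbb EY\le\omega_i$. Take $\phi_i=\Phi_i(X')$ for the value of $X'$ that minimizes $\mathbb E[Y\mid X']$. ∎

### 5.4 Sparse signal columns behave like irrelevant ones

Each signal column has the same law as $X$, but signal columns are correlated through the bits $z$. We control this dependence with a hypercontractive inequality that does not depend on $B$.

**Lemma 10.** *Let $q,w\ge2$ and $qp\le e^{-4w}$. Let $Z\in\{0,1\}^B$ be uniform. Given $Z$, let $X$ have independent entries $X_u\sim\operatorname{Ber}(2pZ_u)$. Then, with $w':=w/(w-1)$, every $f\ge0$ satisfies*
$$\bigl\|\mathbb E[f(X)\mid Z]\bigr\|_{L_q}\le\|f(X)\|_{L_{w'}}.$$

See Appendix B.1 for the proof.

### 5.5 Completing the proof

Set
$$w=\sqrt{\log m},\qquad q=\lfloor m^{2/3}e^{-3w}\rfloor,\qquad r=10q,\qquad N=\lceil qe^{4w}\rceil.$$
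For large $m$ we have $N\ge m^{2/3}$, $qp\le e^{-4w}$ and $Nk=O(m^2e^{-5w})$. The requirements of Section 5.2 therefore hold.

**Proposition 11.** *Every coordinatewise $v$ has $\mathbb E\operatorname{cor}(v)\le3\cdot2^{-q}$.*

*Proof.* We may assume (4), and we bound $\mathbb EC_S$. For a signal coordinate $a$ of block $i$, put $\epsilon_a:=\mathbf e(\Phi_i(X_a)-\phi_i)-1$. Each used block has exactly $k$ active signal coordinates. So, up to a unimodular factor that does not depend on $x$,
$$\mathbf e(\langle v,x_S\rangle)=\mathbf e(\langle v^0,x_S\rangle)\prod_a(1+\epsilon_ax_a).$$
Expanding the product and using $|\epsilon_a|\le2$ gives
$$C_S\le2^q\,\Xi+T,\qquad T:=\mathbb E_x\sum_{|A|>q}\prod_{a\in A}|\epsilon_a|x_a.$$
By (2), $\mathbb E[2^q\Xi]\le(2m^3N^{-5})^q\le2^{-q}$.

To bound $T$, let $\mathcal G$ consist of $s$ and all the bits $z^{(u)}_\rho$ of the batch. Given $\mathcal G$, columns from different rows are independent. For $\zeta\in\{0,1\}$, the column of $a=(\rho,n,s_{\rho,n}\oplus\zeta)$ has independent entries $\operatorname{Ber}(2p\cdot\mathbf 1[z^{(u)}_\rho=\zeta])$. Hence $\eta_{\rho,\zeta}:=\mathbb E[|\epsilon_a|\mid\mathcal G]$ does not depend on $n$. Let $\eta:=\sum_{\rho,\zeta}\eta_{\rho,\zeta}$. An input has one active coordinate per row, so on the event $\eta\le q/8$,
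$$\mathbb E[T\mid\mathcal G]\le\sum_{j>q}\frac{\eta^j}{j!}\le\sum_{j>q}(e/8)^j\le2^{-q}.$$

It remains to show that this event is likely. By Step 2, each $z_\rho$ is a uniform bit given $\tau$. So $(z_\rho^{(u)})_{u\in[B]}$ is uniform given the labels, and Lemma 10 applies. Since $f_i\le2$ and $\omega_i\ge m^{-2}$, a row $\rho$ of block $i$ has
$$\|\eta_{\rho,\zeta}\|_{L_q}\le\|f_i(X)\|_{L_{w'}}\le2\omega_i^{1-1/w}\le2e^{2w}\omega_i.$$
By (4), $\sum_i\omega_i=O(Nq/L)$. Minkowski's inequality now gives
$$\|\eta\|_{L_q}\le4ke^{2w}\sum_i\omega_i=O(e^{-3w}\log m)\,q\le q/16.$$
Thus $\mathbb P[\eta>q/8]\le2^{-q}$ by Markov's inequality. On that event we use $C_S\le1$. Adding the three contributions proves the claim. ∎

Lemma 6 gives $\mathbb E\mathcal L(F)\ge\log2-6dR^32^{-q}\ge\log2-1/R$ on average over $s$. Some fixed $s$ therefore satisfies the bound, which proves Theorem 3. ∎

## 6 Proof of Theorem 4

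We use the variant described in Section 5.2, with
$$N=2,\qquad q=\lfloor c_0m/\log^2m\rfloor,\qquad r=\lceil20q\log m\rceil,$$
where $c_0$ is a small constant. Implicit constants below do not depend on $c_0$. We condition on $v^0$, the rules and the labels as before.

Write $\Phi_i(X)=\phi_i+\sum_uc_{iu}X_u$. Inputs are integers, so reducing $c_{iu}$ modulo $2\pi$ changes neither $\operatorname{cor}(v)$ nor $\Delta_i$. Assume $|c_{iu}|\le\pi$, and put $\nu_i:=\|c_i\|_2$ and $\mu_i:=|\sum_uc_{iu}|$.

### 6.1 Undamped linear rules have small coefficients

**Lemma 12.** $\min\{1,\nu_i+\mu_i\}=O(\Delta_i+1/L)$.

*Proof.* Drop the index $i$. Suppose $\nu\ge1/L$, and let $\lambda\in\Lambda$ be least with $\lambda\nu\ge1$. Then $\min\{1,\nu\}\le2/\lambda$ and $\lambda\|c\|_\infty\le\pi$. Conditioning on $p_G$ and using (3),
$$|\mathbb E\,\mathbf e(\lambda\Phi(X))|\le\exp\Bigl(-\tfrac3{16}\sum_u(1-\cos\lambda c_u)\Bigr)\le e^{-\lambda^2\nu^2/27}.$$
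So $\delta_\lambda\ge1/28$. In all cases, then, $\min\{1,\nu\}\le56\Delta+1/L$.

Now suppose $\mu\ge1/L$, and let $\lambda\in\Lambda$ be least with $\lambda\mu\ge1$, so that $\min\{1,\mu\}\le2/\lambda$. Given $p_G$, the sum $\sum_uc_uX_u$ has mean $p_G\sum_uc_u$ and standard deviation at most $\nu/2$. Averaging over $p_G$ gives
$$|\mathbb E\,\mathbf e(\lambda\Phi(X))|\le\frac{|\sin(\lambda\mu/4)|}{\lambda\mu/4}+\frac{\lambda\nu}2\le0.99+\frac{\lambda\nu}2.$$
If $\lambda\nu\le1/100$, then $\delta_\lambda\ge1/200$ and $1/\lambda\le200\Delta$. Otherwise $1/\lambda\le100\min\{1,\nu\}$, which we have already bounded. ∎

### 6.2 Completing the proof

**Proposition 13.** *Every linear $v$ has $\mathbb E\operatorname{cor}(v)\le3\cdot2^{-q}$.*

*Proof.* We may assume (4). Since $r/L=o(1)$, Lemma 12 gives
$$\sum_i(\nu_i+\mu_i)=O(r/L).\tag{5}$$
For a signal coordinate $a$ of block $i$, let $g_a:=\sum_uc_{iu}x_a^{(u)}$. Up to a unimodular constant, $\mathbf e(\langle v,x_S\rangle)=\mathbf e(\langle v^0,x_S\rangle)\,\mathbf e(\langle g,x_S\rangle)$.

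Fix $s$, an input $x$ in the support, and a block $i$. Let $W_u$ be the number of signal coordinates of block $i$ that are active in both $x$ and $x^{(u)}$. By (1), $\mathbb E[W_u\mid y^{(u)}]\in[0,k]$ is the same for both labels. Given the label, we split the deviation of $W_u$ from its mean into three parts.

- The deviation of $W_u$ from $\mathbb E[W_u\mid z^{(u)}]$ is a sum of $k$ conditionally independent bounded terms. It has subgaussian norm $O(\sqrt k)$.
- The deviation of $\mathbb E[W_u\mid z^{(u)}]$ from $\mathbb E[W_u\mid\tau^{(u)}]$ is a centered hypergeometric variable given $\tau^{(u)}$. It also has subgaussian norm $O(\sqrt k)$ (Hoeffding, 1963).
- The quantity $\mathbb E[W_u\mid\tau^{(u)}]$ is affine in $t_i^{(u)}$ with slope at most $1/2$ in absolute value, so it is $2r$-Lipschitz in $\tau^{(u)}$. Given its parity, $\tau^{(u)}-r$ has subgaussian norm $O(\sqrt r)$.

Thus the centered $W_u$ have subgaussian norm $O(r^{3/2})$, and they are independent over $u$. It follows that $\|\sum_uc_{iu}W_u\|_{L_q}\le k\mu_i+O(\sqrt q\,r^{3/2})\nu_i$. Summing over blocks and using (5),
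$$\|\langle g,x_S\rangle\|_{L_q}=O(r^3/L)=O(c_0^2)\,q\le q/8$$
when $c_0$ is small enough.

Replace $\mathbf e(\langle g,x_S\rangle)$ by its Taylor polynomial of degree $q-1$. The expected error is at most $(q/8)^q/q!\le2^{-q}$. The monomial coefficients of this polynomial have total absolute value at most $(1+\|g\|_1)^q$, so it contributes at most $(1+\|g\|_1)^q\,\Xi$ to $C_S$.

By (1), the mean of $x_a^{(u)}$ does not depend on the label. Hence $\|g_a\|_{L_{2q}}\le\mu_i+O(\sqrt q)\nu_i\le1$, and $1+\|g\|_1$ has $L_{2q}$ norm at most $d$. Cauchy–Schwarz and (2) bound the expected contribution of the polynomial by $d^{2q}2^{-r/2}\le2^{-q}$. ∎

Theorem 4 follows from Lemma 6 with $c=c_0/20$, after fixing suitable values of $s$ and the $p_G$. ∎

## 7 Discussion

Among coordinatewise rules, the sign step is optimal for $\mathcal H_m$ up to a factor $e^{O(\sqrt{\log m})}$ in the exponent. Linear rules do essentially no better than fixed features. The reason is that an OR of a few samples gives nearly all dense irrelevant coordinates the same weight, whereas a sum of samples gives them varying weights.

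These are lower bounds for families of training rules, and they leave open the complexity of learning $\mathcal H_m$ by arbitrary algorithms. In particular, Theorem 3 does not cover large initial weights, for which the inputs decide which samples activate a neuron. Nor does it cover a second step that uses the features learned in the first. We do not know whether either change lowers the exponent.

## AI Disclosure

This paper, including its proofs, was written by an AI system.

## Appendix A. Proof of Corollary 1

**The algorithm.** Barzilai's network has $n\ge m$ neurons, split evenly among the blocks. Neuron $l$ of block $i$ starts from independent parameters
$$w_l\sim N(0,\kappa^2I_{2m^2}),\qquad b_l\sim\operatorname{Unif}[-2m^2,2m^2],\qquad a_l\sim\operatorname{Unif}\{\pm n^{-1/2}\}.$$
On sample $u$ it receives independent noise $\xi_{ul}\sim N(0,\sigma^2)$. Put $\alpha_{ul}:=\langle w_l,\bar x_i^{(u)}\rangle$ and $F_u:=\sum_la_l\operatorname{ReLU}(b_l+\xi_{ul}+\alpha_{ul})$. The gradient with respect to $w_l$ is
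$$\sum_uc_{ul}\,\bar x^{(u)}_i,\qquad c_{ul}=-\frac{a_ly^{(u)}}B\cdot\frac{\mathbf 1[b_l+\xi_{ul}+\alpha_{ul}>0]}{1+\exp(y^{(u)}F_u)}.\tag{6}$$

Take $R$, $q$ and the random instance from Section 5 for the sign step, and from Section 6 for the plain step. In both cases $R^8\le2^q$ and $R=e^{o(m)}$. We may assume $n\le R$. We prove the corollary for all hyperparameters with
$$B\le R\qquad\text{and}\qquad Bm^4\kappa^2\le\sigma^2.\tag{7}$$
The published values are $B=\lceil C_0(m/\varepsilon)^4\rceil$, $\kappa=1/(C_0m^2\log(m/\varepsilon))$ and $\sigma=m^2/(C_0\sqrt{\log B})$. They give $Bm^4\kappa^2/\sigma^2=O_\varepsilon(1/\log m)$, so (7) holds for large $m$.

Let $v_l$ be the trained weight vector in the coordinates $x$. Let $\mathcal B_l$ be the event that $\|v_l\|_\infty\le R$ and $\Gamma(v_l)>R^{-3}$. Since $\mathbb E_xy=0$, if no $\mathcal B_l$ occurs then every network of size at most $R$ with these weights has loss at least $\log2-1/R$. Neurons of unused blocks are constant on the support and have $\Gamma=0$. It remains to show $\mathbb P[\bigcup_l\mathcal B_l]=o(1)$, where $l$ ranges over the neurons of used blocks.

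**Unused blocks smooth the output.** The law $N(0,\sigma^2)$ is a mixture that gives weight $1/10$ to the density $\beta(t)=(2/\sigma)\sin^2(\pi t/\sigma)$ on $[0,\sigma]$. Call a neuron $l$ of an unused block *smooth for $u$* if $b_l+\alpha_{ul}\ge0$ and $\xi_{ul}$ is drawn from $\beta$. This has probability $1/20$, independently over $l$, and at least $n/2$ neurons lie in unused blocks.

Let $\mathcal E$ be the event that every $u$ has at least $n/80$ smooth neurons and every $\|w_l\|_2\le2m\kappa$. Then $\mathbb P[\mathcal E^c]\le Be^{-\Omega(n)}+ne^{-\Omega(m^2)}=o(1)$.

Condition on everything except the values of the smooth noises, and suppose that $\mathcal E$ holds. Each $F_u$ is then a constant plus $\sum a_l\xi_{ul}$ over its $n'\ge n/80$ smooth neurons. Shifting each of these noises by $\pm t\sqrt n/n'$ shifts $F_u$ by $t$.

Write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Shifting $\beta$ by $t'$ gives $H^2\le t'^2\int((\sqrt\beta)')^2=\pi^2t'^2/\sigma^2$. Since $H^2$ is subadditive over products and does not increase under maps, shifting $(F_u)_u$ by a vector $\mathbf t$ gives $H^2\le80\pi^2\|\mathbf t\|_2^2/\sigma^2$. We use this with the inequality $P(A)\le2Q(A)+2H^2(P,Q)$.

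**Removing the dependence on the inputs.** For $l$ in a used block, let
$$t_{ul}:=a_l\bigl[\operatorname{ReLU}(b_l+\xi_{ul}+\alpha_{ul})-\operatorname{ReLU}(b_l+\xi_{ul})\bigr],\qquad t_u:=\sum_lt_{ul}.$$
Then $\mathbb Et_{ul}^2\le m^2\kappa^2/n$. The independent signs $a_l$ give $\mathbb Et_u^2\le m^2\kappa^2$.

Let $\mathbb P'$ be the experiment in which (6) uses $F_u-t_u$ in place of $F_u$. Let $\mathbb P_l$ be the one that uses $F_u-t_u+t_{ul}$. Compare $\mathbb P$ with $\mathbb P'$ once, and then $\mathbb P'$ with each $\mathbb P_l$. This gives
$$\mathbb P\Bigl[\mathcal E\cap\bigcup_l\mathcal B_l\Bigr]\le4\sum_l\mathbb P_l[\mathcal E\cap\mathcal B_l]+O(Bm^2\kappa^2/\sigma^2).$$
The last term is $O(m^{-2})$ by (7).

Under $\mathbb P_l$, the coefficients $c_{ul}$ depend on the batch only through the labels and the sums $\xi_{ul}+\alpha_{ul}$. Replacing these sums by $\xi_{ul}$ makes $v_l$ coordinatewise, and linear in the case of the plain step. In that experiment, Lemma 6, Proposition 11 or 13, and Markov's inequality bound the probability of $\mathcal B_l$ by $6dR^42^{-q}$.

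The replacement is a Gaussian shift. On $\mathcal E$ we have $|\alpha_{ul}|\le2m^2\kappa$, so by (7) its likelihood ratio has second moment $\exp(\sum_u\alpha_{ul}^2/\sigma^2)\le e^4$. By Cauchy–Schwarz,
$$\sum_l\mathbb P_l[\mathcal E\cap\mathcal B_l]\le R\,e^2\,(6dR^42^{-q})^{1/2}=o(1).$$
Fixing a suitable instance completes the proof. ∎

## Appendix B. Remaining Proofs

### B.1 Proof of Lemma 10

First let $B=1$. Normalize $\mathbb Ef(X)=1$, and put $u:=|f(1)-1|$ and $\gamma:=e^{-4w}$. Then $\mathbb E[f(X)\mid Z]=1\pm\delta$ with equal probability, where $\delta=pu/(1-p)\le2pu$. We have $\mathbb E(1\pm\delta)^q\le\cosh(q\delta)\le e^{q^2\delta^2/2}$, so
$$\log\bigl\|\mathbb E[f(X)\mid Z]\bigr\|_{L_q}\le\min\{\delta,q\delta^2/2\}\le2pu\min\{1,\gamma u\}.$$

Let $\psi(t)=t\log t-t+1\ge0$. Then $\psi(t)\ge\frac12|t-1|\log(1+|t-1|)$. For $t\ge1$ this follows from $\log t\ge2(t-1)/(t+1)$, and for $t<1$ from $\psi(t)\ge(1-t)^2/2$. Jensen's inequality under the measure with density $f$ gives
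$$\log\|f\|_{L_{w'}}\ge\frac1w\mathbb E[f\log f]=\frac1w\mathbb E\psi(f)\ge\frac{pu}{2w}\log(1+u).$$
By concavity, $\log(1+u)\ge\min\{1,\gamma u\}\log(1+1/\gamma)\ge4w\min\{1,\gamma u\}$. This proves the case $B=1$.

The general case follows by induction. If positive operators $T_1,T_2$ satisfy the inequality, then
$$\|T_1T_2f\|_{L_q}\le\bigl\|\|T_2f\|_{L_{w'}(X_1)}\bigr\|_{L_q(Z_2)}\le\bigl\|\|T_2f\|_{L_q(Z_2)}\bigr\|_{L_{w'}(X_1)}\le\|f\|_{L_{w'}}.$$
The middle step is Minkowski's integral inequality, which applies because $w'\le2\le q$. ∎

### B.2 Proof of Theorem 5

Linial and Shraibman (2009) proved that the discrepancy of a sign matrix is within a constant factor of the reciprocal of its margin complexity. So there is a joint law of $(h,x_S)\in\mathcal H\times\{0,1\}^{d_0}$ such that every complex $\varphi$ with $|\varphi|\le1$ satisfies
$$\mathbb E_h\bigl|\mathbb E[h(x_S)\varphi(x_S)\mid h]\bigr|\le\gamma,\qquad\gamma=O(1/\operatorname{mc}(\mathcal H)).\tag{8}$$

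Put $\delta=R^{-20}$ and $M=\lceil6\log(1/\delta)/\log(4/3)\rceil$. Let $L$ now be the least power of two with $L\ge14d_0\log(1/\delta)$. Draw $h$, and draw $x_S$ from its conditional law. For each $\lambda\in\{1,2,4,\dots,L\}$, append $M$ groups of $\lambda$ identical coordinates, each carrying an independent uniform bit. Set all other coordinates to zero. The groups use $O(d_0\log^2R)$ coordinates, so they fit when $C$ is large. This also forces $R$ to be large.

**Discretizing the coefficients.** Fix $v^0$ and $g$. Reduce $g$ modulo $2\pi$ to $[-\pi,\pi]$ and round it toward zero to a multiple of $\delta$. This changes $\operatorname{cor}(v)$ by at most $Bd\delta\le R^2\delta$.

The coefficients $c_u:=y^{(u)}g(x^{(u)},\xi^{(u)})$ now take at most $7/\delta$ values. Except with probability $7R\delta$, every $c_u$ takes a value that has probability at least $\delta^2$ given $h$. Condition on $h$ and on such a vector $c$. The samples remain independent. For each $\lambda$, the vector $z^{(u)}\in\{0,1\}^M$ of bits of the size-$\lambda$ groups of sample $u$ has density at most $\delta^{-2}$ with respect to the uniform law.

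**Large coefficients are damped.** Call $c$ *small* if $\|c\|_\infty\le\pi/(2L)$ and $L^2\|c\|_2^2\le40\log(1/\delta)$. Let $C_\lambda$ be the factor of $\operatorname{cor}(v)$ that comes from the groups of size $\lambda$. Let $\omega$ be the difference of two independent uniform vectors in $\{0,1\}^M$, and put $f_u(\beta):=|\mathbb E_{z^{(u)}}\mathbf e(\beta\langle z^{(u)},\omega\rangle)|$. Expanding the square gives
$$\mathbb E[C_\lambda^2\mid h,c]\le\mathbb E_\omega\prod_uf_u(\lambda c_u).$$
Let $\tilde z^{(u)}$ be an independent copy of $z^{(u)}$. For $\pi/2\le|\beta|\le\pi$,
$$\mathbb E_\omega f_u(\beta)^2=\mathbb E\bigl[\cos(\beta/2)^{2\|z^{(u)}-\tilde z^{(u)}\|_1}\bigr]\le\delta^{-4}(3/4)^M\le\delta^2.\tag{9}$$

Suppose $\|c\|_\infty>\pi/(2L)$. Then $\lambda|c_u|\in(\pi/2,\pi]$ for some $\lambda$ and $u$, and (9) gives $\mathbb E[C_\lambda^2\mid h,c]\le\delta$.

Suppose instead that $\|c\|_\infty\le\pi/(2L)$, and take $\lambda=L$. For $c_u\ne0$, let $n_u=\lfloor\pi/(L|c_u|)\rfloor$. By (9), except with probability $2B\delta^2$ over $\omega$, all these $u$ have $f_u(n_uLc_u)^2\le1/2$. Now $1-f_u(\beta)^2=\mathbb E[1-\cos(\beta\langle z^{(u)}-\tilde z^{(u)},\omega\rangle)]$, and $1-\cos nt\le n^2(1-\cos t)$ for integers $n$. Therefore
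$$1-f_u(Lc_u)^2\ge\frac1{2n_u^2}\ge\frac{L^2c_u^2}{2\pi^2},\qquad\text{so}\qquad\prod_uf_u(Lc_u)\le e^{-L^2\|c\|_2^2/40}.$$
In both cases, if $c$ is not small then $\mathbb E[\operatorname{cor}(v)\mid h,c]\le\sqrt{2\delta}$.

**Small coefficients leave the features almost fixed.** We now drop the conditioning on $c$. For $a\le d_0$, let $Y_u:=c_u\mathbf 1[|c_u|\le\pi/(2L)]\,x_a^{(u)}$. This is the label times a fixed bounded function of the input and noise. By (8) and Markov's inequality, except with probability $d_0BL\gamma$ over $h$, every $a$ has $B|\mathbb E[Y_u\mid h]|\le1/L$.

Fix such an $h$ and let $t=\pm L/4$. Since $e^{z-z^2}\le1+z$ for $|z|\le1/2$,
$$\mathbb E\Bigl[\exp\Bigl(t\sum_uY_u-t^2\sum_uY_u^2\Bigr)\Bigm|h\Bigr]\le e^{1/4}.$$
Except with probability $4d_0\delta$, the exponent is at most $\log(1/\delta)$ for every $a$ and both signs. If $c$ is also small, then
$$|v_a-v_a^0|=\Bigl|\sum_uY_u\Bigr|\le\frac{14\log(1/\delta)}L\le\frac1{d_0}.$$
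Expanding $\prod_a\bigl(1+(\mathbf e(v_a-v_a^0)-1)x_a\bigr)$ then gives
$$\operatorname{cor}(v)\le\sum_{A\subseteq[d_0]}d_0^{-|A|}\,\bigl|\mathbb E_x[y\,\mathbf e(\langle v^0,x_S\rangle)\,x^A]\bigr|.$$
By (8), the right side has mean at most $(1+1/d_0)^{d_0}\gamma\le e\gamma$.

**Conclusion.** Adding all the terms, every plain-step vector satisfies
$$\mathbb E\operatorname{cor}(v)\le R^2\delta+7R\delta+\sqrt{2\delta}+4d_0\delta+(d_0BL+e)\gamma\le R^{-9}+2R^3\gamma.$$
Lemma 6 and the assumed loss give $1/R\le2R^4(R^{-9}+2R^3\gamma)$. Hence $\gamma\ge1/(8R^8)$ and $\operatorname{mc}(\mathcal H)=O(R^8)$.

Finally, random projection gives $\operatorname{dc}(\mathcal H)=O(\operatorname{mc}(\mathcal H)^2\log(2^{d_0}|\mathcal H|))$ (Ben-David, Eiron and Simon, 2002). The VC dimension of $\mathcal H$ is at most $\operatorname{mc}(\mathcal H)^2$, so Sauer's lemma gives $\log|\mathcal H|=O(d_0\operatorname{mc}(\mathcal H)^2)$. Thus $\operatorname{dc}(\mathcal H)\le R^{O(1)}$. ∎
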